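# Delay Limits for Cascaded Energy Harvesting Links: A Critical Backup Power and the Arithmetic of the Arrival Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that runs on harvested energy can shorten its queue by drawing on a Reliable Energy Source (RES). Liu, Dai and Chen obtained a queue-length threshold as the delay optimal rule for one such link. We determine how far this rule can be improved when $n$ links form a route. We assume independent Bernoulli batch arrivals of data and energy, identical nodes whose finite batteries hold at least one batch, noninterfering hops with no transit time, and an RES budget averaged over the nodes.

There is a critical budget $p_c$. Above it the minimum end-to-end delay is bounded in $n$, and below it the delay grows at least linearly. Slightly above $p_c$, every choice of deterministic per-hop thresholds still has at least linear delay. For large $n$ and budget $p_c+\epsilon$ with small $\epsilon\ge0$, the minimum delay over all causal policies is $\Theta(\min\{1/\epsilon,\sqrt n\})$ if the data rate is rational. It is $\Theta(\log^3\min\{1/\epsilon,n\})$ if the rate is a badly approximable irrational. The same laws, with $n=\infty$, govern a single link whose scheduler cannot observe its energy supply.

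## I. Introduction

Harvested energy is free, but it arrives at random and can be stored only in limited amounts. A node with a backup supply must therefore choose between making packets wait and paying for reliable energy. On a route of several such nodes this choice has a further consequence. The times at which one node transmits are the times at which the next node is asked for energy.

Scheduling with a known harvesting profile has been studied for one link [2], for two hops [3] and for longer routes [4]. Hybrid supplies are considered in [5], [6]. The work closest to ours is that of Liu, Dai and Chen [1], who minimize the mean delay of one link under an average RES constraint. They treat the cases in which data or energy arrives in single units. Their optimal policy uses harvested energy whenever possible and turns to the RES when the queue passes a threshold.

A second line of work asks how fast the delay of one queue diverges when the power budget comes within $\epsilon$ of its minimum. The answer is $\epsilon^{-1/2}$ for strongly convex power curves [7], $\log(1/\epsilon)$ inside a linear piece [8], and $1/\epsilon$ at a corner [9]. See [10] for a recent treatment with controlled arrivals. It is also classical that evenly spaced binary sequences minimize many queueing costs [11], [12], and that the resulting cost can have a corner at every rational density [13].

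We study $n$ links of the type in [1] placed in series. A threshold rule transmits when energy arrives, so it passes the randomness of its harvest downstream. It is much better to space the packets evenly at the first node and forward them without waiting. Shaping traffic once at the entrance is a familiar idea [14]. Our main contribution is a set of lower bounds that show how much any causal policy can gain, even one that sees every queue and every battery.

Let $p_c$ be the RES power needed by a battery that is drained at the constant data rate $\lambda$. In the model of Section II, which allows batches of both data and energy, the minimum delay has the following orders for large $n$.

| RES budget per node | $\lambda$ rational | $\lambda$ badly approximable |
|---|---|---|
| $p_c+\epsilon$, small $\epsilon>0$ | $\min\{1/\epsilon,\sqrt n\}$ | $\log^3\min\{1/\epsilon,n\}$ |
| $p_c$ | $\sqrt n$ | $\log^3 n$ |
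| $p_c-\epsilon$, small fixed $\epsilon>0$ | $n$ | $n$ |

In all three rows, deterministic per-hop thresholds have delay $\Omega(n)$. To our knowledge, neither this transition nor these delay laws have appeared before.

The lower bounds start from a pathwise dual inequality that charges RES energy for every uneven stretch of a schedule. We then bound what a controller can gain by reacting to the batteries. For this we adapt the information inequality of Russo and Zou [15], and show that a route holding few packets has schedules of low entropy. The upper bounds combine evenly spaced sequences, the two-drift method of Neely [8], and the use of a waiting packet as an extra unit of storage.

Section II gives the model. Section III constructs the policies, and Section IV develops the lower bounds. The main theorems are in Section V, followed by examples in Section VI and conclusions in Section VII. The longer proofs are collected in the Appendix.

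## II. System Model

### A. System Description

Nodes $1,\dots,n$ form a line, and node $n$ transmits to the destination. In slot $t\ge1$, node 1 receives $a_t$ data packets, where $a_t=k_1$ with probability $\eta_1$ and $a_t=0$ otherwise. Node $i$ harvests $e^i_t$ energy units, where $e^i_t=k_2$ with probability $\eta_2$ and $e^i_t=0$ otherwise. All these variables are independent. Data buffers are unlimited, and each battery holds $B$ units. Throughout, $k_1,k_2,B$ are positive integers and
$$0<\eta_1,\eta_2<1,\qquad \lambda:=k_1\eta_1<1,\qquad B\ge k_2 .$$

Node $i$ sends $d^i_t\in\{0,1\}$ packets at one energy unit each, and draws $u^i_t\in\{0,d^i_t\}$ units from its RES. With $d^0_t=a_t$, the queues and batteries start empty and obey
$$q^i_t=q^i_{t-1}+d^{i-1}_t-d^i_t\ge0,\qquad b^i_t=\min\{b^i_{t-1}+e^i_t-d^i_t+u^i_t,\;B\}\ge0. \tag{1}$$
Thus the links do not interfere, and a packet may cross several hops in one slot. For $n=1$ these are the recursions (1)–(2) of [1]. (The transition diagram in [1] differs slightly from its recursion at a full battery. We follow the recursion.)

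We put $q^i_t=d^i_t=0$ for $t\le0$. For any sequence $x$ we write $x(s,t]=x_{s+1}+\dots+x_t$. The distance from a real number $x$ to the nearest integer is $\|x\|$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters, unless a subscript shows otherwise.

### B. Scheduling Policies

Let $\mathcal F_t$ be generated by an independent random seed and all arrivals and harvests up to slot $t$. A policy is *causal* if its decisions in slot $t$ are $\mathcal F_t$-measurable. Centralized control is allowed, and control information is free.

A *threshold policy* is given by integers $m_1,\dots,m_n\ge0$. Node $i$ transmits with harvested energy whenever it has both a packet and such energy. Otherwise it transmits with RES energy exactly when $q^i_{t-1}+d^{i-1}_t>m_i$. This is the strict threshold rule of [1, Sec. V-A], applied at each hop.

A policy for a single link is *blind* if $d_t$ depends only on the seed and $a_1,\dots,a_t$. The power supply still switches to the RES when needed, but the scheduler does not observe it.

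### C. Average Delay and Power Consumption

Let $q_t=\sum_iq^i_t$. The mean backlog, the delay given by Little's formula, and the RES power per node are
$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Eq_t,\qquad \bar D=\frac{\bar Q}{\lambda},\qquad \bar P=\limsup_{T\to\infty}\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb Eu^i_t .$$
Let $D^*_n(p)$ be the infimum of $\bar D$ over causal policies with $\bar P\le p$, where $\inf\emptyset=\infty$. We write $D^*_\infty(p)$ for the same infimum over blind policies on one link. All $n$ nodes can follow one blind schedule, so $D^*_n(p)\le D^*_\infty(p)$.

## III. Fluid Battery Modeling

### A. The Critical Power

A *fluid battery* with real drains $\nu_t\in[0,1]$ evolves as
$$z_t=\beta_{t-1}+e_t-\nu_t,\qquad \beta_t=\min\{z_t^+,B\}.$$
Its *shortage* in slot $t$ is $(-z_t)^+$, and its *overflow* is $(z_t-B)^+$. When $\nu_t=d_t$, this is the battery of a node that uses the RES only when it must. Put
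$$h=\lceil 2(B+2)/\min\{\lambda,1-\lambda\}\rceil .$$
We use the following *forgetting property*. If the drains are at least $\lambda/2$, then $h$ consecutive slots without harvest empty the battery from any level. The probability that $m$ given consecutive slots contain no such run is at most $C\kappa^m$, for a constant $\kappa<1$.

Extend the harvests to all $t\in\mathbb Z$, and include them in $\mathcal F_t$. By forgetting, the battery with $\nu_t\equiv\lambda$ has a stationary version that is a function of the harvests up to time $t$. We call it the *reference battery*, and denote its shortage and overflow by $\bar u_t$ and $\bar w_t$. The *critical power* is
$$p_c=\mathbb E\bar u_t>0 .$$

### B. Paced Schedules

Whole packets can reproduce the cost of a fluid drain exactly.

**Lemma 1.** *Let $\nu_t\in[0,1]$ be a function of $a_1,\dots,a_t$, and suppose that $x_t:=a(0,t]-\nu(0,t]\ge0$ for all $t$. Let $U$ be uniform on $[0,1)$ and independent of the arrivals and harvests. Put $\varphi_t=\nu(0,t]+U$ and $d_t=\lfloor\varphi_t\rfloor-\lfloor\varphi_{t-1}\rfloor$. This is a feasible blind schedule with $\mathbb Eq_t=\mathbb Ex_t$. If the RES is used only when necessary, then $\mathbb Eu_t$ is the expected shortage in slot $t$ of an initially empty fluid battery with drains $\nu$.*

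*Proof.* We have $d_t\in\{0,1\}$ and $d(0,t]=\lfloor\varphi_t\rfloor\le a(0,t]$. The identity $\mathbb E\lfloor x+U\rfloor=x$ gives the claim on $q_t$.

The number $\psi_t=\beta_t+\varphi_t$ is the projection of $\psi_{t-1}+e_t$ onto $[\varphi_t,\varphi_t+B]$. Taking integer parts commutes with minima, maxima and integer shifts. Hence $b_t=\lfloor\psi_t\rfloor-\lfloor\varphi_t\rfloor$ by induction, and
$$u_t=(\lfloor\varphi_t\rfloor-\lfloor\psi_{t-1}+e_t\rfloor)^+ .$$
Averaging over $U$ gives $(\nu_t-\beta_{t-1}-e_t)^+$. ∎

We take $\nu_t=\min\{\hat\nu_t,\,x_{t-1}+a_t\}$, where the nominal rate $\hat\nu_t$ follows one of two rules.

- **Rule I.** Fix $R\ge1$. Let $\hat\nu_t=\lambda$ if $x_{t-1}<R$, and $\hat\nu_t=1$ otherwise.
- **Rule II** (for irrational $\lambda$). Fix an integer $K\ge h$, and put
$$\delta=\min_{1\le j\le K}\|j\lambda\|/j,\qquad R=k_1^2\delta^{-1}\big(K+2\log(1/\delta)\big).$$
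Let $\hat\nu_t=\lambda-\delta$ if $x_{t-1}<R$, and $\hat\nu_t=\lambda+\delta$ otherwise.

**Lemma 2.** *Both rules give $\bar Q\le CR$. Rule I gives $\bar P\le p_c+C/R$. Rule II gives $\bar P\le p_c+C\exp(-cK)$.*

*Proof.* See Appendix A.

### C. Parked Packets

A relay can use overflowing energy to send a packet early, and later skip a transmission that would need the RES.

**Lemma 3.** *There is a constant $\sigma\in(0,1)$ with the following property. Suppose all nodes follow Rule I with $R$ large enough, or Rule II with $K$ large enough. For each integer $0\le M\le(n-1)/2$, a causal modification raises $\bar Q$ by at most $M$ and lowers $\bar P$ by at least $\sigma M/n$.*

*Proof.* See Appendix B.

## IV. Lower Bounds on the Power Consumption

Fix a causal policy with $\bar Q<\infty$, and put $S=1+\bar Q$. Since time averages need not converge, we fix a Banach limit and write
$$\langle X_t\rangle=\operatorname*{LIM}_{T}\frac1T\sum_{t=1}^T\mathbb EX_t .$$
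This average is linear and lies between the lower and upper limits. For bounded $X$ it is unchanged by time shifts. Also $\langle q_{t+j}\rangle\le\bar Q$ for each fixed $j$.

The backlog falls by at most one per slot, so $\bar Q<\infty$ forces $\mathbb Eq_T=o(T)$. Since $0\le a(0,T]-d^i(0,T]\le q_T$, we get $\langle d^i_t\rangle=\lambda$ for every $i$.

For an integer $r\ge1$ define
$$\ell_r=k_2\lfloor r\lambda/k_2\rfloor,\qquad y^i_t=\mathbf 1\{d^i(t,t+r]<\ell_r\}.$$
When $y^i_t=1$ we call the window $(t,t+r]$ *short* at node $i$. An evenly spaced schedule of rate $\lambda$ has no short windows.

We need two functions of the harvests of node $i$. First, look at the first slot $s\ge t$ in which its reference battery has a positive shortage or overflow. Let $\chi^i_t=1$ if it is a shortage, and $\chi^i_t=0$ otherwise. Second, let $\mathcal E^i_t$ be the event that

- the node harvests in every slot of $(t-h,t]$;
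- $e^i(t,t+j]=\ell_j$ for $1\le j\le r$;
- the node harvests nothing in $(t+r,t+r+h]$.

As $\ell_j-\ell_{j-1}\in\{0,k_2\}$, this event has probability
$$\rho_r\ge\min\{\eta_2,1-\eta_2\}^{r+2h}. \tag{2}$$
Put $\xi^i_t=\chi^i_t-\mathbb E\chi^i_t$ and $\zeta^i_t=\mathbf 1_{\mathcal E^i_t}-\rho_r$.

**Lemma 4.** *For every node $i$ and every $r$,*
$$\langle u^i_t\rangle\ge p_c+\rho_r\langle y^i_t\rangle+\Gamma_i,\qquad\text{where }\ \Gamma_i=\langle\xi^i_td^i_t\rangle+\langle\zeta^i_ty^i_t\rangle .$$

*Proof.* See Appendix C.

*Remark.* If the schedule of node $i$ is independent of its own harvests, then $\Gamma_i=0$. Such a node pays at least $p_c$, plus a charge for its short windows. Random data arrivals make these windows unavoidable.

**Lemma 5.** *For every node $i$:*

*(a) If $\ell_r=r\lambda$, then $\langle y^i_t\rangle\ge c_r/S$.*

*(b) If $0<\delta\le\lambda/2$ and $\lambda-\ell_r/r\le\delta$, then*
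$$\langle y^i_t\rangle\ge(2N)^{-2}\exp(-CN\delta^2),\qquad\text{where }\ N=2S/\delta+r .$$

*Proof.* See Appendix D.

It remains to bound the benefit of observing the batteries. Let $Y=\sum_i\langle y^i_t\rangle$ and $\Gamma=\sum_i\Gamma_i$.

**Lemma 6.** *(a) For every $r$, $|\Gamma|\le5n(S/n)^{1/4}$.*

*(b) If $\ell_r=r\lambda$, then $|\Gamma|\le\frac12\rho_rY+C_rS$.*

*Proof.* See Appendix E.

Summing Lemma 4 over the nodes gives, for every $r$,
$$\bar P\ge p_c+\rho_rY/n-5(S/n)^{1/4}. \tag{3}$$
If $\lambda$ is rational, fix $r$ with $r\lambda/k_2\in\mathbb Z$. Lemmas 4, 5(a) and 6(b) then give
$$\bar P\ge p_c+c/S-CS/n. \tag{4}$$
For a blind link $\Gamma=0$, so (3) and (4) hold without their last terms.

## V. Delay Optimal Scheduling Under the Power Constraint

In this section $\epsilon_0>0$ is a sufficiently small constant and $n_0$ is a sufficiently large one. We read $1/0$ as $\infty$. The symbol $\asymp$ means equality up to constant factors that do not depend on $n$ or $\epsilon$.

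### A. The Phase Transition

**Theorem 7.** *The following hold for every $\lambda$.*

*(a) For $0<\epsilon\le1$ and all $n$, $D^*_n(p_c+\epsilon)\le D^*_\infty(p_c+\epsilon)\le C/\epsilon$.*

*(b) $D^*_n(p_c)\to\infty$ as $n\to\infty$, and $D^*_\infty(p_c)=\infty$.*

*(c) For $\epsilon>0$ and all $n$, $1+\lambda D^*_n(p_c-\epsilon)\ge(\epsilon/5)^4n$.*

*(d) For $0\le\epsilon\le\epsilon_0$ and $n\ge n_0$, $D^*_n(p_c-\epsilon)\le C(\sqrt n+\epsilon n)$.*

*Proof.* See Appendix F.

### B. The Optimal Delay Near the Critical Power

**Theorem 8.** *Let $\lambda$ be rational. For $0\le\epsilon\le\epsilon_0$ and $n\ge n_0$,*
$$D^*_n(p_c+\epsilon)\asymp\min\{1/\epsilon,\sqrt n\},\qquad D^*_n(p_c-\epsilon)\asymp\sqrt n+\epsilon n .$$
*The first relation also holds for $n=\infty$ when $\epsilon>0$.*

**Theorem 9.** *Suppose that $\|j\lambda\|\ge c_0j^{-1-\tau}$ for all integers $j\ge1$, where $c_0>0$ and $0\le\tau<1$ are fixed. For $0\le\epsilon\le\epsilon_0$ and $n\ge n_0$, put $L=\log\min\{1/\epsilon,n\}$. Then*
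$$cL^{3-\tau}\le D^*_n(p_c+\epsilon)\le CL^{3+\tau}.$$
*This also holds for $n=\infty$ when $\epsilon>0$. The constants, including $\epsilon_0$ and $n_0$, may depend on $c_0$ and $\tau$.*

*Proof.* Both theorems are proved in Appendix F.

*Remark.* The case $\tau=0$ defines the badly approximable numbers, which include all quadratic irrationals. For them the delay is $\Theta(L^3)$. The hypothesis holds with every $\tau\in(0,1)$ for almost every $\lambda$, by the Borel–Cantelli lemma, and for every algebraic irrational, by Roth's theorem [16]. For these rates the delay is $L^{3+o(1)}$. The constants are not uniform in $\lambda$.

### C. The Loss of Threshold Scheduling

**Theorem 10.** *There is a constant $\epsilon_1>0$ such that, for all $n$, every threshold policy with $\bar P\le p_c+\epsilon_1$ has $\bar D\ge cn-C$.*

*Proof.* See Appendix G.

*Remark.* By Theorem 7(a), at any fixed budget in $(p_c,p_c+\epsilon_1]$ the best thresholds lose a factor $\Omega(n)$. They lose it to a schedule that observes no battery.

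## VI. Examples

Let $k_1=k_2=1$ and $\eta_1=\eta_2=\frac12$. Under immediate forwarding, each battery is uniform on $\{0,\dots,B\}$ in steady state. Zero delay therefore costs $1/(4B+4)$ per node. The reference battery is uniform on $\{0,\frac12,\dots,B\}$, so
$$p_c=\frac1{8B+4}.$$
For a large battery, almost half of the RES power can be saved at every hop, with a total delay that is bounded in the number of hops.

Next let $B=k_2=1$ and $\eta_2=\frac12$, and let $d_t$ be the rounding in Lemma 1 of the constant drain $\lambda$. The battery is empty exactly when the latest slot with $e_s\ne d_s$ had $d_s=1$. Hence
$$p_c=\sum_{j\ge1}2^{-j-1}\,\mathbb E[d_1d_{1+j}]=\sum_{J\ge1}2^{-J-2}\,\mathbb E\binom{d(0,J]}2=\sum_{J,m\ge1}2^{-J-2}(J\lambda-m)^+ .$$
As a function of $\lambda$, this has a corner at every rational in $(0,1)$. The size of the corner is exponentially small in the denominator.

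The formula gives the intuition for Theorems 8 and 9. A rational rate sits on a corner, so every rate correction has a first-order cost. A badly approximable rate is at distance of order $K^{-2}$ from the fractions with denominator at most $K$. A drift of that size costs only $\exp(-cK)$. With this drift, a backlog of order $K^3$ makes an empty queue equally rare.

## VII. Conclusions

On a long route with a budget slightly above $p_c$, the deterministic threshold rule of [1] can be improved from at least linear delay to bounded delay. No causal policy keeps the delay bounded at or below $p_c$. At $p_c$ the best order is $\sqrt n$ for rational data rates and $\log^3n$ for badly approximable ones.

We have not determined the leading constants, or the exact dependence on $\epsilon$ below $p_c$ for irrational rates. Theorem 10 does not cover the randomization between adjacent thresholds that [1] uses to meet a budget exactly. The other lower bounds do cover it.

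## Appendix

### A. Proof of Lemma 2

Take two fluid batteries with the same harvests, drains $\nu,\nu'$ and shortages $u,u'$. Then
$$(\beta_t-\beta'_t)^++u'_t-u_t\le(\beta_{t-1}-\beta'_{t-1})^++(\nu'_t-\nu_t)^+ .$$
Indeed, the left side is nonpositive if $z'_t\ge z_t$. Otherwise it equals $\min\{z_t,B\}-\min\{z'_t,B\}\le z_t-z'_t$. Summing gives, for any initial levels,
$$u'(0,T]\le u(0,T]+B+\sum_{t=1}^T(\nu'_t-\nu_t)^+. \tag{5}$$
Under both rules, $x_t=(x_{t-1}+a_t-\hat\nu_t)^+$ and $|a_t-\hat\nu_t|\le k_1$.

*1) Rule I.* For any $R\ge0$,
$$\mathbb Ex_t^2\le\mathbb Ex_{t-1}^2+k_1^2-2(1-\lambda)\,\mathbb E[x_{t-1}\mathbf 1\{x_{t-1}\ge R\}].$$
Therefore
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[x_t\mathbf 1\{x_t\ge R\}]\le C_0:=\frac{k_1^2}{2(1-\lambda)}, \tag{6}$$
and $\bar Q\le R+C_0$. Since $(\nu_t-\lambda)^+\le\mathbf 1\{x_{t-1}\ge R\}$, Lemma 1 and (5) give $\bar P\le p_c+C_0/R$.

Also $\mathbb Ex_T^2\le k_1^2T$, so the time average of $\mathbb E\nu_t$ tends to $\lambda$. Thus the upper time average of $\mathbb E|\nu_t-\lambda|$ is at most $2C_0/R$.

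*2) Rule II: the backlog.* Here $\delta\le1/(2K)\le\frac12\min\{\lambda,1-\lambda\}$. Put $\alpha=\delta/k_1^2$ and $V_t=\exp(\alpha|x_t-R|)$. If $|x_{t-1}-R|\ge k_1$, then
$$|x_t-R|\le|x_{t-1}-R|\pm(a_t-\lambda)-\delta,$$
where the sign is that of $x_{t-1}-R$. Hoeffding's lemma gives $\mathbb E\exp(\pm\alpha(a_t-\lambda))\le\exp(\alpha\delta/8)$. If instead $|x_{t-1}-R|<k_1$, then $V_t\le3$. Hence
$$\mathbb EV_t\le\exp(-\alpha\delta/2)\,\mathbb EV_{t-1}+3,\qquad\limsup_t\mathbb EV_t\le C\delta^{-2}.$$
Jensen's inequality gives $\limsup_t\mathbb Ex_t\le CR$.

If $\nu_t\ne\hat\nu_t$, then $x_t=0$ and $V_t=\delta^{-2}\exp K$. By Markov's inequality,
$$\pi:=\limsup_t\mathbb P(\nu_t\ne\hat\nu_t)\le C\exp(-K). \tag{7}$$

*3) Rule II: the power.* Let $G(v_1,\dots,v_K)$ be the expected shortage in slot $K$ of an initially empty fluid battery with fixed drains $v$. We claim that $G$ is affine on $[\lambda-\delta,\lambda+\delta]^K$, with slopes in $[0,1]$.

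Fix the harvests and let $v$ range over the open cube. Suppose that $z_t=m-v(j,t]$ for integers $m$ and $0\le j<t$ that do not depend on $v$. This is true for $t=1$. Since
$$|v(j,t]-(t-j)\lambda|<\|(t-j)\lambda\|,$$
the value $z_t$ stays strictly between the same two consecutive integers. So one of $\beta_t=0$, $\beta_t=B$ and $\beta_t=z_t$ holds on the whole cube, and $z_{t+1}$ has the same form. The last shortage is identically $0$ or identically $-z_K$. Averaging over the harvests and using continuity proves the claim.

Shortages are at most one, and the drains are independent of the harvests. By Lemma 1 and forgetting, for $t>K$,
$$\mathbb Eu_t\le\mathbb EG(\hat\nu_{t-K+1},\dots,\hat\nu_t)+\sum_{s=t-K+1}^t\mathbb P(\nu_s\ne\hat\nu_s)+C\kappa^K .$$
Likewise $G(\lambda,\dots,\lambda)\le p_c+C\kappa^K$. The time average of $\mathbb E\nu_t$ tends to $\lambda$, and $0\le\mathbb E(\hat\nu_t-\nu_t)\le\mathbb P(\nu_t\ne\hat\nu_t)$. As $G$ is affine, we obtain $\bar P\le p_c+2K\pi+C\kappa^K$. Now apply (7). ∎

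### B. Proof of Lemma 3

Node 1 follows the paced schedule $d_t$. The first $M$ packets that it releases are left at nodes $2,4,\dots,2M$, one at each. This takes an almost surely finite time, and by (5) it does not affect the long-run power.

Afterwards every node sends $d_t$ packets in slot $t$, with two exceptions at each node $i\in\{2,4,\dots,2M\}$.

1. If $d_t=0$, $q^i_{t-1}=1$ and $b^i_{t-1}+e^i_t>B$, node $i$ sends its packet with harvested energy. Node $i+1$ keeps it.
2. If $d_t=1$, $q^{i+1}_{t-1}=1$ and $b^i_{t-1}+e^i_t=0$, node $i$ keeps the arriving packet. Node $i+1$ sends the one that it holds.

We always have $q^i_t+q^{i+1}_t=1$, so the backlog rises by $M$. Neither exception changes a battery level. Each exception of the second kind saves one RES unit.

Call a window of $2h$ slots *regular* if $\nu_s\in[\lambda/2,(1+\lambda)/2]$ throughout. By Appendix A, the expected long-run fraction of regular windows is at least $\frac12$ when $R$ or $K$ is large. By the choice of $h$, a regular window has at least $B+1$ slots with $d_s=0$ in its first half. It has at least $B+1$ slots with $d_s=1$ in its second half.

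Independently of the schedule, with probability $(\eta_2(1-\eta_2))^h$ node $i$ harvests throughout the first half and never in the second. In that case some slot of the first half has $d_s=0$ and $b^i_{s-1}+e^i_s>B$. The parked packet is then at node $i+1$ at the end of that half. The battery runs out in the second half, and a saving occurs.

Each saving lies in at most $2h$ windows. We may therefore take $\sigma=(\eta_2(1-\eta_2))^h/(4h)$. ∎

### C. Proof of Lemma 4

Drop the index $i$. Let $w_t\ge0$ be the overflow of the actual battery, let $\beta_t$ be the reference level, and put $\Delta_t=b_t-\beta_t\in[-B,B]$. Then
$$\Delta_t-\Delta_{t-1}=\lambda-d_t+u_t-\bar u_t-w_t+\bar w_t .$$
Multiply by $\chi_t$, and use $\chi_t\bar u_t=\bar u_t$ and $\chi_t\bar w_t=0$. This gives
$$u_t\ge\chi_tu_t=\bar u_t+\chi_t(d_t-\lambda)+g_t+\chi_{t+1}\Delta_t-\chi_t\Delta_{t-1}, \tag{8}$$
where
$$g_t=\chi_tw_t+(\chi_t-\chi_{t+1})\Delta_t .$$
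If $\chi_t>\chi_{t+1}$, the reference battery has a shortage in slot $t$, so $\Delta_t=b_t\ge0$. If $\chi_t<\chi_{t+1}$, it overflows, so $\Delta_t=b_t-B\le0$. Thus both terms of $g_t$ are nonnegative.

Suppose that $\mathcal E_t$ occurs. The first $h$ harvests cause an overflow in slot $t$, so $\beta_t=B$ and $\chi_t=0$. For $1\le j\le r$,
$$z_{t+j}=B-(j\lambda-\ell_j)\in(B-k_2,B].$$
Since $B\ge k_2$, these slots have neither shortage nor overflow. The next $h$ slots contain a shortage and no overflow. Hence $\chi_{t+1}=\dots=\chi_{t+r}=1$, and
$$\sum_{s=t}^{t+r}g_s\ge B-b_t+w(t,t+r]\ge b_{t+r}-b_t+w(t,t+r]\ge\ell_r-d(t,t+r].$$
The sum is also nonnegative, so it is at least $y_t$.

On each such interval $[t,t+r]$, the sequence $\chi$ reads $0,1,\dots,1$. These intervals are therefore disjoint, and
$$g(0,T]\ge\sum_{t=1}^{T-r}\mathbf 1_{\mathcal E_t}y_t .$$
Now average (8). Its last two terms telescope. Since $\langle d_t\rangle=\lambda$, we have $\langle\chi_t(d_t-\lambda)\rangle=\langle\xi_td_t\rangle$. Writing $\mathbf 1_{\mathcal E_t}=\rho_r+\zeta_t$ completes the proof. ∎

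### D. Proof of Lemma 5

Let $T$ be a multiple of $r$. Node $i$ can send only packets that have entered the route, so $d^i(t,t+T]\le q_t+a(t,t+T]$. Each window that is not short contains at least $\ell_r$ transmissions, and $\ell_r\le r$. Thus
$$r\sum_{j=0}^{T/r-1}y^i_{t+jr}\ge\big(T\ell_r/r-a(t,t+T]-q_t\big)^+. \tag{9}$$

*(a)* Averaging (9) and using the central limit theorem gives
$$T\langle y^i_t\rangle\ge\mathbb E(T\lambda-a(0,T])^+-\bar Q\ge c_1\sqrt T-S$$
for a constant $c_1>0$. Take the least multiple $T$ of $r$ with $c_1\sqrt T\ge2S$. Then $\langle y^i_t\rangle\ge S/T\ge c_r/S$.

*(b)* Take the least multiple $T$ of $r$ above $2S/\delta$, so that $T\le N$. The right side of (9) is positive if $q_t\le2S$ and $a(t,t+T]\le T(\lambda-2\delta)$. These two events are independent by causality. The first has time average at least $\frac12$ by Markov's inequality.

For the second, put $j=\lfloor T(\lambda-2\delta)/k_1\rfloor\ge0$. Then $|j/T-\eta_1|\le3\delta$. The standard lower bound on a binomial probability shows that exactly $j$ batches arrive with probability at least
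$$\frac{\exp(-T\,\mathrm{KL}(j/T\,\|\,\eta_1))}{T+1}\ge\frac1{T+1}\exp\Big(-\frac{9T\delta^2}{\eta_1(1-\eta_1)}\Big).$$
Hence $T\langle y^i_t\rangle\ge\exp(-CT\delta^2)/(2T+2)$, which implies the claim. ∎

### E. Proof of Lemma 6

Bold letters denote vectors indexed by the nodes, and $|\cdot|$ is the $\ell^1$ norm. Entropy $H$ is measured in nats.

*1) An information inequality.* The following is a variant of [15, Prop. 1]. Suppose that, given a $\sigma$-field $\mathcal G$, the coordinates of $\mathbf X$ are independent, centered and bounded by $A$ in absolute value. Let $W$ be discrete and $\mathcal G$-measurable. Then every random $\mathbf Z\in\{-1,0,1\}^n$ satisfies
$$|\mathbb E\,\mathbf X\cdot\mathbf Z|\le A\sqrt{2\,\mathbb E|\mathbf Z|\;H(\mathbf Z\mid W)}. \tag{10}$$
Indeed, Hoeffding's lemma gives, for real $\theta$,
$$\mathbb E\sum_{\mathbf z}\mathbb P(\mathbf Z=\mathbf z\mid W)\exp\big(\theta\,\mathbf X\cdot\mathbf z-\tfrac12\theta^2A^2|\mathbf z|\big)\le1 .$$
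Keep only the term $\mathbf z=\mathbf Z$ and apply Jensen's inequality. We get
$$\theta\,\mathbb E\,\mathbf X\cdot\mathbf Z\le\tfrac12\theta^2A^2\,\mathbb E|\mathbf Z|+H(\mathbf Z\mid W).$$
Optimizing over $\theta$ proves (10).

*2) Part (a).* Let $\mathbf Z\in\{0,1\}^n$, and put $Z^0=0$. Let $J$ be the expected number of indices with $Z^i\ne Z^{i-1}$. The binary entropy function is at most $2\sqrt x$. Subadditivity and the Cauchy–Schwarz inequality therefore give $H(\mathbf Z)\le2\sqrt{nJ}$. With $A=1$ and trivial $\mathcal G$, the right side of (10) is at most $2n(J/n)^{1/4}$.

For $i\ge2$, $d^i_t\ne d^{i-1}_t$ implies $q^i_t\ne q^i_{t-1}$. Similarly, $y^i_t\ne y^{i-1}_t$ implies $q^i_t\ne q^i_{t+r}$. So $J\le1+\mathbb E(q_{t-1}+q_t)$ for $\mathbf d_t$, and $J\le1+\mathbb E(q_t+q_{t+r})$ for $\mathbf y_t$.

Apply (10) to $\boldsymbol\xi_t\cdot\mathbf d_t$ and to $\boldsymbol\zeta_t\cdot\mathbf y_t$. Concavity gives $|\Gamma|\le4n(2S/n)^{1/4}\le5n(S/n)^{1/4}$.

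*3) Part (b): departures from periodicity.* Assume that $\ell_r=r\lambda$. The variable $F^i_t=d^i(t,t+r]-r\lambda$ has average zero, and its negative part is at most $ry^i_t$. Hence $\langle|F^i_t|\rangle\le2r\langle y^i_t\rangle$. Since $d^i_{t+r}-d^i_t=F^i_t-F^i_{t-1}$, the triangle inequality gives
$$\langle|\mathbf d_t-\mathbf d_{t-jr}|\rangle\le4jrY\qquad(j\ge1). \tag{11}$$

*4) Part (b): the entropy of the schedule.* Let $W_t=(a_s,\mathbf d_s)_{1\le s\le t}$. It is $\mathcal F_t$-measurable and determines all queues up to time $t$. Put $\bar H=\langle H(W_t\mid W_{t-1})\rangle$.

Cut the route just before each node $i\ge2$ with $q^i_{t-1}+q^i_{t-r}+q^i_{t-r-1}>0$. The resulting segments are determined by $W_{t-1}$. There are at most $1+q_{t-1}+q_{t-r}+q_{t-r-1}$ of them.

If nodes $i-1$ and $i$ lie in one segment, then (1) gives $d^i_{t-r}=d^{i-1}_{t-r}$ and $d^i_t\le d^{i-1}_t$. So on each segment $\mathbf d_{t-r}$ is constant, and $\mathbf d_t$ consists of ones followed by zeros. Given $W_{t-1}$, the vector $\mathbf d_t$ is therefore determined by its number of disagreements with $\mathbf d_{t-r}$ on each segment.

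Fix $\theta>0$. Apply Gibbs' inequality to these numbers, using a product of the geometric laws $(1-\exp(-\theta))\exp(-\theta m)$, $m\ge0$. This yields
$$H(W_t\mid W_{t-1})\le\log2+\theta\,\mathbb E|\mathbf d_t-\mathbf d_{t-r}|+C_\theta\,\mathbb E(1+q_{t-1}+q_{t-r}+q_{t-r-1}).$$
By (11),
$$\bar H\le4r\theta Y+C_\theta S. \tag{12}$$

*5) Part (b): the two correlations.* The vector $\boldsymbol\zeta_t$ is independent of $\mathcal F_{t-h}$, and $\mathbf y_t$ is a function of $W_{t+r}$. Use (10) with $\mathcal G=\mathcal F_{t-h}$ and $W=W_{t-h}$. The chain rule and the Cauchy–Schwarz inequality give
$$|\langle\boldsymbol\zeta_t\cdot\mathbf y_t\rangle|\le\sqrt{2(h+r)Y\bar H}.$$

If node $i$ has $h$ consecutive slots without harvest in $(t-m,t-1]$, then $\chi^i_t$ does not depend on its harvests up to time $t-m$. Hence $|\mathbb E[\xi^i_t\mid\mathcal F_{t-m}]|\le C\kappa^m$. For $j\ge1$ put
$$\mathbf X_{t,j}=\mathbb E[\boldsymbol\xi_t\mid\mathcal F_{t-(j-1)r}]-\mathbb E[\boldsymbol\xi_t\mid\mathcal F_{t-jr}].$$
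The $i$th coordinate depends only on the harvests of node $i$. Given $\mathcal F_{t-jr}$, the coordinates are independent, centered and bounded by $C\kappa^j$. By causality,
$$\mathbb E\,\boldsymbol\xi_t\cdot\mathbf d_t=\sum_{j\ge1}\mathbb E\,\mathbf X_{t,j}\cdot\mathbf d_t=\sum_{j\ge1}\mathbb E\,\mathbf X_{t,j}\cdot(\mathbf d_t-\mathbf d_{t-jr}),$$
and the series converges uniformly in $t$.

Apply (10) to the $j$th term with $\mathcal G=\mathcal F_{t-jr}$ and $W=W_{t-jr}$. The entropy has time average at most $jr\bar H$. Together with (11), this gives
$$|\langle\boldsymbol\xi_t\cdot\mathbf d_t\rangle|\le C\sum_{j\ge1}\kappa^j\,jr\sqrt{8Y\bar H}.$$
Therefore
$$|\Gamma|\le C_r\sqrt{Y\bar H}\le\tfrac14\rho_rY+C_r^2\bar H/\rho_r .$$
Substituting (12) with $\theta=\rho_r^2/(16rC_r^2)$ proves (b). ∎

### F. Proofs of Theorems 7–9

*1) Theorem 7.* Part (a) is Rule I with $R=C/\epsilon$. Part (c) follows from (3), since $Y\ge0$.

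For (b), fix $r\ge2k_2/\lambda$ and apply Lemma 5(b) with $\delta=\lambda/2$. It gives $\rho_rY/n\ge f(S)$, where $f$ is positive, decreasing and independent of $n$. If $\bar P\le p_c$, then (3) gives $f(S)\le5(S/n)^{1/4}$. This forces $S\to\infty$ as $n\to\infty$. For a blind link it gives $f(S)\le0$, which is impossible.

For (d), use Rule I with $R=\sqrt n$, and Lemma 3 with $M=\lceil(C\sqrt n+\epsilon n)/\sigma\rceil$. This is at most $(n-1)/2$ when $\epsilon\le\sigma/4$ and $n$ is large.

*2) Theorem 8.* The upper bounds follow from Theorem 7(a) and (d).

If $\bar P\le p_c+\epsilon$, then (4) gives $c/S\le\epsilon+CS/n$. Hence $S\ge c\min\{1/\epsilon,\sqrt n\}$, and $S\ge c/\epsilon$ for a blind link. If $\bar P\le p_c-\epsilon$, then $CS/n\ge c/S+\epsilon$, and hence $S\ge c(\sqrt n+\epsilon n)$.

These lower bounds exceed 2 when $\epsilon_0$ is small and $n_0$ is large. In that case $\bar D\ge S/(2\lambda)$.

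*3) Theorem 9, upper bound.* Use Rule II with $K=\lceil C_1L\rceil$. For a large constant $C_1$, Lemma 2 gives $\bar P\le p_c+\sigma\exp(-L)$. Since $\delta\ge c_0K^{-2-\tau}$, it also gives $\bar Q\le CL^{3+\tau}$.

If $1/\epsilon\le n$, this blind schedule meets the budget. Otherwise $\bar P\le p_c+\sigma/n$, and one parked packet brings the power down to at most $p_c$.

*4) Theorem 9, lower bound.* Put $K=\lfloor\theta L\rfloor$, where the constant $\theta>0$ is chosen below. Let $f/g<\lambda<f'/g'$ be the neighbors of $\lambda$ among the reduced fractions with denominator at most $K$. They satisfy $f'g-fg'=1$ and $g+g'>K$ [17, Ch. III].

Let $g_-$ and $g_+$ be the smaller and the larger of the two denominators. Then $g_+>K/2$, and
$$c_0g_-^{-1-\tau}\le\|g_-\lambda\|\le1/g_+<2/K .$$
So $g_-\ge cK^{1/(1+\tau)}\ge cK^{1-\tau}$, and
$$\lambda-f/g\le1/(gg')\le\delta:=C_2K^{\tau-2}.$$
Take $r=k_2g\le k_2K$. Then $\ell_r\ge k_2f$, so $\lambda-\ell_r/r\le\delta$. Also $\delta\le\lambda/2$ when $L$ is large.

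Suppose that $\bar P\le p_c+\epsilon$ and $S\le K/\delta$. In Lemma 5(b) we then have $N\delta^2\le CK$ and $N\le CK^5$. Together with (2), this gives
$$\rho_rY/n\ge\exp(-C_3K),$$
where $C_3$ does not depend on $\theta$. Choose $\theta=1/(8C_3)$. Then (3) implies
$$\exp(-L/8)\le\epsilon+5(S/n)^{1/4}\le\exp(-L)+CL^{3/4}\exp(-L/4).$$
For a blind link the last term is absent. In either case the inequality fails for large $L$. Hence $S>K/\delta\ge cL^{3-\tau}$, and the bound on $\bar D$ follows as before. ∎

### G. Proof of Theorem 10

Each relay $i\ge2$ satisfies $q^i_t\le m_i$. At node 1,
$$(q^1_t-m_1)^+\le\big((q^1_{t-1}-m_1)^++a_t-1\big)^+ .$$
By (6) with $R=0$, the upper time average of $\mathbb E(q^1_t-m_1)^+$ is at most $C_0$. In particular $\bar Q<\infty$.

The fractional part of $r\lambda/k_2$ is at most $1/(4k_2)$ for infinitely many $r$. Fix $r$ with $r\lambda-\ell_r\le\frac14$ and $\ell_r>B+2C_0$.

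Consider node $i$, and put $I_t=d^{i-1}(t,t+r]$. If the node harvests nothing in $(t,t+r]$, then
$$d^i(t,t+r]\le\max\{B,\;q^i_t+I_t-m_i\}. \tag{13}$$
Indeed, without the RES it sends at most $B$ packets. If it uses the RES, its battery stays empty from then on. Its last transmission in the window then uses the RES, so $q^i_{t+r}\ge m_i$.

*1) Node 1.* The event $q^1_t\le m_1+2C_0$ has time average at least $\frac12$. If it is followed by $r$ slots with no data and no harvest, the window is short by (13). Hence $\langle y^1_t\rangle\ge c$.

*2) Relays with $m_i\ge1$.* The input of a relay is independent of its own harvests. Let $\mathcal A_t$ be the event that $I_t<\ell_r$ or $\max\{I_{t-r},I_t\}\le\ell_r$, and let $\pi=\langle\mathbf 1_{\mathcal A_t}\rangle$. Since $\langle I_t\rangle=r\lambda$,
$$\langle\mathbf 1\{I_t>\ell_r\}\rangle\le\langle(I_t-\ell_r)^+\rangle\le\tfrac14+r\pi .$$
Outside $\mathcal A_t$, one of $I_{t-r}$ and $I_t$ exceeds $\ell_r$. Thus $1-\pi\le\frac12+2r\pi$, and $\pi\ge1/(4r+2)$.

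Suppose that $\mathcal A_t$ occurs, and that the relay harvests throughout $(t-r,t]$ and never in $(t,t+r]$. If $I_t<\ell_r$, the window is short by (13). Otherwise $I_t=\ell_r$ and $I_{t-r}<r$, so some slot of $(t-r,t]$ has no input. The queue cannot grow during $(t-r,t]$, and it falls in that slot unless it is empty. Hence $q^i_t\le m_i-1$, and again the window is short. This proves $\langle y^i_t\rangle\ge c$.

Moreover, the event $I_t>B$ has time average at least $(r\lambda-B)/r>0$. If it occurs with no harvest in $(t,t+r]$, then (13) gives $q^i_{t+r}\ge1$. Hence $\langle q^i_t\rangle\ge c$.

*3) Relays with $m_i=0$.* Such a relay repeats its input. Its schedule is that of the nearest earlier node covered by 1) or 2). So $\langle y^i_t\rangle\ge c$ and $\Gamma_i=0$. Lemma 4 gives $\langle u^i_t\rangle\ge p_c+2\epsilon_1$ for a constant $\epsilon_1>0$.

None of these constants depends on $n$ or on the thresholds. If $\bar P\le p_c+\epsilon_1$, at most $n(p_c+\epsilon_1)/(p_c+2\epsilon_1)$ relays have threshold zero. At least $cn-1$ relays therefore have a positive threshold, and each contributes at least $c$ to $\bar Q$. ∎
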